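# Wei-Yao-Liu Conjugate Gradient Iterates with Capped Steps Shadow the Proximal Point Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** The Wei-Yao-Liu method can be applied to a nonsmooth convex function through its Moreau-Yosida regularization with parameter $\lambda$, using steplengths at most $c\lambda\|g_k\|^2/\|d_k\|^2$. We ask how far the conjugate term can move the iterates. For $0<c\le1$ and exact proximal points, we prove that the norms of all the conjugate terms of a run add up to at most $\frac{c}{2-c}\|g_0\|$. This is the best constant independent of the dimension. Consequently, on every convex function and at every iteration, the distance to the relaxed proximal point iterate with matching relaxation parameters is at most $\frac{c^2}{2-c}$ times the length of one proximal step from the starting point. A version for inexact proximal points holds for $c\le1/2$ and small relative errors. For $c>1$, the cap alone gives no such bound.

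**Keywords** Nonsmooth convex minimization, Wei-Yao-Liu method, Moreau-Yosida regularization, Proximal point method, Shadowing.

## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nondifferentiable. The problem

$$\min_{x\in R^n}f(x)\tag{1}$$

has the same solutions as the minimization of the Moreau-Yosida regularization

$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad\lambda>0.\tag{2}$$

Write $p(x)$ for the minimizer in (2) and $g=\nabla F$. Since $F$ is smooth, conjugate gradient methods apply to it; see Li [12], Yuan, Wei and Li [16] and, recently, Jauny and Kumar [9]. Hu, Liu and Wang [8] use the Wei-Yao-Liu (WYL) method [15]:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta^{WYL}_{k+1}d_k,\qquad \beta_{k+1}^{WYL}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}(1-\cos\theta_k).\tag{3}$$

Here $g_k=g(x_k)$, and $\theta_k$ is the angle between $g_k$ and $g_{k+1}$. With the Lipschitz constant $L=1/\lambda$, their backtracking search returns a steplength of the form

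$$\alpha_k=c_k\lambda\frac{\|g_k\|^2}{\|d_k\|^2},\qquad0<c_k\le c,\tag{4}$$

with $c<1/2$. In this range Lu, Wei and Mo [13] obtained sufficient descent, without assuming convexity.

If the conjugate term $\beta_kd_{k-1}$ is deleted, (3) and (4) become the relaxed proximal point method [4, 14],

$$z_{k+1}=(1-c_k)z_k+c_kp(z_k),\qquad z_0=x_0.\tag{5}$$

We ask how far apart $x_k$ and $z_k$ can get over an entire run.

Several earlier results are related to this question. Property (∗) of Gilbert and Nocedal [6] says that a short step produces a small conjugate parameter, and Dai [2] studied convergence with short constant steps. Conjugate gradient and momentum methods have been analysed as inexact gradient methods in [3, 10]. Das Gupta, Freund, Sun and Taylor [3] gave examples on which two classical conjugate gradient methods with exact line search do no better than steepest descent. Goujaud, Taylor and Dieuleveut [7] ruled out worst-case acceleration for the heavy-ball method. These negative results concern specially chosen functions. Kovachki and Stuart [11] do compare trajectories: methods with fixed momentum approach a rescaled gradient flow on bounded time intervals as the step tends to zero.

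We know of no earlier comparison for a nonlinear conjugate gradient method that keeps it within a single step of the gradient method, on every convex function and for all time. Our results are as follows.

(1) For $c\le1$ and exact gradients, every run satisfies
$$\|g_k\|+\frac{2-c}{c}\sum_{j=1}^k\|\beta_jd_{j-1}\|\le\|g_0\|.$$

(2) Under the same assumptions, $\|x_k-z_k\|\le\frac{c^2}{2-c}\|x_0-p(x_0)\|$ for all $k$. In particular, if $c_k\equiv1$ and $p^k$ is the $k$-fold iterate of $p$, then
$$\|x_k-p^k(x_0)\|\le\|x_0-p(x_0)\|.$$

(3) For $c\le1/2$ and small relative errors in the gradients, both bounds persist with an additional term proportional to the sum of the error bounds.

(4) Over all dimensions, the constant in the first result is optimal, and that in the second is optimal within a factor $e$. The distance bound fails for every $c>1$. It also fails if $1-\cos\theta_k$ in (3) is raised to any power in $(0,1)$.

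Section 2 collects the facts we need. Section 3 states the algorithm and proves the bounds. Section 4 establishes their sharpness, and Section 5 concludes.

## 2. Preliminaries

The first proposition is standard; see [1].

**Proposition 2.1**
The function $F$ is convex and differentiable, with $g(x)=(x-p(x))/\lambda$. The zeros of $g$ are the solutions of (1), and

$$(g(x)-g(y))^T(x-y)\ge\lambda\|g(x)-g(y)\|^2\qquad\text{for all }x,y.\tag{6}$$

We also use the usual estimates for a gradient step.

**Proposition 2.2**
Let $0<t\le\lambda$ and $T_tx=x-tg(x)$. For all $x,y$,

(i) $\|T_tx-T_ty\|^2\le\|x-y\|^2-\lambda t\|g(x)-g(y)\|^2$;

(ii) $F(T_tx)\le F(x)-t\big(1-\frac t{2\lambda}\big)\|g(x)\|^2$;

(iii) $2t(F(T_tx)-F(y))\le\|x-y\|^2-\|T_tx-y\|^2$.

Part (i) follows by expanding the square and using (6). Part (ii) holds because $g$ is $1/\lambda$-Lipschitz. Part (iii) follows from (ii) and $F(x)\le F(y)+g(x)^T(x-y)$.

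The last proposition, from Fukushima and Qi [5], concerns inexact proximal points.

**Proposition 2.3**
If $f(\tilde p)+\frac1{2\lambda}\|\tilde p-x\|^2\le F(x)+\varepsilon$, then the approximate gradient $\tilde g=(x-\tilde p)/\lambda$ satisfies $\|\tilde g-g(x)\|\le\sqrt{2\varepsilon/\lambda}$.

## 3. Algorithm

Our bounds do not depend on how the steplength is selected under the cap, so we leave that choice free.

**Algorithm 3.1.** WYL algorithm with capped steps.

Step 0: Choose $x_0\in R^n$, $\lambda>0$ and $c>0$. Set $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Choose any $c_k\in(0,c]$, define $\alpha_k$ by (4), and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: Choose $\beta_{k+1}\in[0,\beta^{WYL}_{k+1}]$, where $\beta^{WYL}_{k+1}=0$ if $g_{k+1}=0$. Set $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$.

Step 4: Increase $k$ by one and return to Step 1.

**Remarks.**

(i) The WYL method takes $\beta_{k+1}=\beta_{k+1}^{WYL}$. Step 3 also allows damping and arbitrary restarts.

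(ii) We write $w_k=d_k+g_k$ for the conjugate term, so $w_0=0$ and $w_k=\beta_kd_{k-1}$ for $k\ge1$. We put $K=(2-c)/c$.

(iii) If the algorithm stops at $x_k$, we set $x_j=x_k$, $d_j=w_j=0$ and $\alpha_j=c_j\lambda$ for $j\ge k$, with arbitrary $c_j\in(0,c]$.

The main work is the following lemma. In its application, $a$, $u$ and $v$ are $g_k$, $-d_k$ and $g_{k+1}$, each divided by $\|g_k\|$.

**Lemma 3.1**
Let $0<c\le1$. Let $a$ be a unit vector, let $u$ satisfy $\delta:=a^Tu\ge1$, and put $U=\|u\|$. Define

$$q(v)=\|v\|-a^Tv,\qquad H(v)=\|v\|+q(v)\big[(K+2)U\|v\|-2u^Tv\big].$$

Suppose that

$$U^2\|a-v\|^2\le c\,u^T(a-v).\tag{7}$$

Then

(i) $\|a-v\|\le c/U$ and $u^Tv\ge1-c$;

(ii) $H(v)\le1+2\big(\|u-a\|-a^T(u-a)\big)$.

*Proof*
The Cauchy-Schwarz inequality in (7) gives $\|a-v\|\le c/U$. Hence $u^T(a-v)\le c$, and (i) follows.

Part (ii) is trivial for $v=0$. Otherwise let $r=\|v\|$, let $\theta\in[0,\pi]$ be the angle between $a$ and $v$, and put $b=1-\cos\theta$. Then

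$$q(v)=rb,\qquad\|a-v\|^2=(1-r)^2+2rb.\tag{8}$$

Let $m=\sqrt{U^2-\delta^2}$ be the length of the component of $u$ orthogonal to $a$, and define

$$G=\max\Big\{0,\frac{m\sin\theta-(\delta-1)b}{\delta}\Big\},\qquad Z=\frac{KU^2+m^2}{\delta}\,b,\qquad\rho=\frac{\delta^2}{\delta^2+2m^2}.$$

Since $m\sin\theta+(\delta-1)\cos\theta\le\|u-a\|$ and $\delta\ge1$, we have $G\le\|u-a\|-(\delta-1)$. It therefore suffices to prove

$$H(v)\le1+2G.\tag{9}$$

We first bound $r$. By the definition of $G$ and the inequality $2\delta-1\le\delta^2$,

$$\frac{u^Tv}{r}\ge\delta\cos\theta-m\sin\theta\ge\delta-\delta^2b-\delta G.\tag{10}$$

Divide (7) by $c$, and use (8), (10), $2/c=K+1$ and $U^2/c\ge\delta$. This gives

$$\delta(1-r)^2+(K+1)U^2rb\le\delta(1-r)+r\delta^2b+r\delta G.$$

Now $(K+1)U^2-\delta^2=KU^2+m^2$. Rearranging and dividing by $r\delta$, we obtain

$$0<r\le R:=1+G-Z.\tag{11}$$

Next we record three lower bounds for $Z$:

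$$b\,[KU+2(U-\delta)]\le Z,\qquad\delta b\le\rho Z,\qquad G^2\le(1-\rho)Z.\tag{12}$$

The first holds because $U^2\ge\delta U$ and $m^2=(U-\delta)(U+\delta)\ge2\delta(U-\delta)$. The second holds because $K\ge1$ gives $KU^2+m^2\ge\delta^2+2m^2$. For the third, $\sin^2\theta\le2b$ and $b\le\delta b\le\rho Z$ give

$$G^2\le\frac{m^2\sin^2\theta}{\delta^2}\le\frac{2m^2}{\delta^2}\rho Z=(1-\rho)Z.$$

By (10), (11) and the first two bounds in (12),

$$H(v)\le r+r^2b\big[KU+2(U-\delta)+2\delta^2b+2\delta G\big]\le R+ZR^2(1+2\rho^2Z+2\rho G).$$

Write $s_+=\max\{s,0\}$. The third bound in (12) yields

$$1+2\rho^2Z+2\rho G=(3-2R)+2(1+\rho)\big(G-(1-\rho)Z\big)\le(3-2R)+4G(1-G)_+.$$

Since $R^2(3-2R)=1-(1-R)^2(1+2R)\le1$ and $R+Z=1+G$, it follows that

$$H(v)\le1+G+G\cdot4ZR^2(1-G)_+.$$

If $G\ge1$, this proves (9). If $G<1$, the four nonnegative numbers $2Z$, $R$, $R$ and $2(1-G)$ have sum $4$. Their product $4ZR^2(1-G)$ is then at most $1$, and (9) follows again. $\square$

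The lemma gives a bound on the total size of the conjugate terms. No minimizer of $f$ needs to exist.

**Theorem 3.1**
Let $0<c\le1$. Then Algorithm 3.1 is well defined, and for every $k$,

$$g_k^Td_k\le-\|g_k\|^2,\qquad\|w_k\|\le\frac{c^2}{2}\|g_k\|,\tag{13}$$

$$\|g_k\|+\frac{2-c}{c}\sum_{j=0}^k\|w_j\|\le\|g_0\|.\tag{14}$$

*Proof*
Define $\Psi_k=\|w_k\|+g_k^Tw_k/\|g_k\|\ge0$, with $\Psi_k=0$ if $g_k=0$. This quantity measures how far the conjugate term is from pointing along $-g_k$.

The inequalities (13) hold for $k=0$. Suppose they hold for some $k$ with $g_k\ne0$. Then $d_k\ne0$, so Step 2 is defined. Put

$$a=\frac{g_k}{\|g_k\|},\qquad u=-\frac{d_k}{\|g_k\|},\qquad v=\frac{g_{k+1}}{\|g_k\|}.\tag{15}$$

We have $a^Tu\ge1$. By (6) and (4), $U^2\|a-v\|^2\le c_ku^T(a-v)$, which implies (7).

Lemma 3.1(i) gives $g_{k+1}^Td_k\le0$. Since $\beta_{k+1}\ge0$, we get $g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2$. Also $\beta^{WYL}_{k+1}=\|v\|q(v)$, and $q(v)\le\|a-v\|^2/2$ by (8). Therefore

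$$\|w_{k+1}\|\le Uq(v)\|g_{k+1}\|\le\frac{c^2}{2U}\|g_{k+1}\|.$$

As $U\ge1$, this proves (13) for $k+1$.

Both $\|w_{k+1}\|$ and $\Psi_{k+1}$ are nonnegative multiples of $\beta_{k+1}$. Replacing $\beta_{k+1}$ by its upper bound $\|v\|q(v)$ gives

$$\|g_{k+1}\|+K\|w_{k+1}\|+2\Psi_{k+1}\le\|g_k\|H(v).\tag{16}$$

Since $u-a=-w_k/\|g_k\|$, Lemma 3.1(ii) bounds the right side by $\|g_k\|+2\Psi_k$. Summing over the iterations and using $\Psi_0=0$, we obtain (14). $\square$

By (13), $\|d_k\|\ge\|g_k\|$, so $\alpha_k\le c_k\lambda$. We compare the run with any sequence

$$z_0=x_0,\qquad z_{k+1}=z_k-t_kg(z_k),\qquad t_k\in[\alpha_k,c_k\lambda].\tag{17}$$

The choice $t_k=c_k\lambda$ gives (5). The choice $t_k=\alpha_k$ gives the gradient method on $F$ with the steplengths of the run.

**Theorem 3.2**
Let $0<c\le1$, let $\{x_k\}$ be generated by Algorithm 3.1, and let $\{z_k\}$ satisfy (17). Then

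$$\sup_{k\ge0}\|x_k-z_k\|\le D:=\frac{c^2}{2-c}\lambda\|g_0\|=\frac{c^2}{2-c}\|x_0-p(x_0)\|.\tag{18}$$

*Proof*
Write $x_{k+1}=T_{t_k}x_k+\eta_k$, where $\eta_k=\alpha_kd_k+t_kg_k$. If $g_k=0$, then $\eta_k=0$. Otherwise, for $t_k=\alpha_k$ we have $\|\eta_k\|=\alpha_k\|w_k\|$. For $t_k=c_k\lambda$, expanding the squares shows that

$$\|\eta_k\|=c_k\lambda\Big\|g_k+\frac{\|g_k\|^2}{\|d_k\|^2}d_k\Big\|=c_k\lambda\frac{\|g_k\|}{\|d_k\|}\|w_k\|.$$

The norm $\|\eta_k\|$ is a convex function of $t_k$. Hence

$$\|\eta_k\|\le c\lambda\|w_k\|\tag{19}$$

for every $t_k$ allowed in (17). By Proposition 2.2(i), $\|x_{k+1}-z_{k+1}\|\le\|x_k-z_k\|+\|\eta_k\|$. By (14) and (19), $\sum_k\|\eta_k\|\le D$. $\square$

The next corollary limits what the conjugate term can gain in function value, and how much it can change the minimizer that is found.

**Corollary 3.1**
Assume the hypotheses of Theorem 3.2.

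(i) For all $k\ge0$ and $l\ge1$,
$$F(z_{k+l})\le F(x_k)+\frac{D^2}{2(t_k+\cdots+t_{k+l-1})}.$$
In particular, if $c_j=c$ and $t_j=c\lambda$ for all $j$, then
$$F(z_{k+l})\le F(x_k)+\frac{c^2}{(2-c)^3}\cdot\frac{F(z_0)-F(z_1)}{l}.$$

(ii) If (1) has a solution and $\sum_kc_k=\infty$, then $\{x_k\}$ and $\{z_k\}$ converge to solutions at distance at most $D$ from each other.

*Proof*
For (i), sum Proposition 2.2(iii) over $x=z_k,\dots,z_{k+l-1}$ with $y=x_k$. Then use (18) and the monotonicity of $F(z_j)$. The special case follows from $F(z_0)-F(z_1)\ge\frac12c(2-c)\lambda\|g_0\|^2$.

Part (ii) uses the classical argument for summable errors [4, 14]. For each solution $x^*$ we have $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|\eta_k\|$, so $\|x_k-x^*\|$ converges. Proposition 2.2(i) then gives, for some constant $C$,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\lambda t_k\|g_k\|^2+C\|\eta_k\|.$$

Thus $\sum_kt_k\|g_k\|^2<\infty$. By (13), $\|d_k\|\le\frac32\|g_k\|$, so $t_k\ge\frac49c_k\lambda$ and $\liminf\|g_k\|=0$. Some accumulation point is therefore a solution. Taking it as $x^*$ shows that the whole sequence converges. The same argument with $\eta_k=0$ applies to $\{z_k\}$, and (18) passes to the limit. $\square$

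**Remarks.**

(i) For $c\le1$, (4) and (13) give $F(x_k+\alpha_kd_k)\le F(x_k)+(1-c_k/2)\alpha_kg_k^Td_k$. An Armijo test with parameter $\sigma\in(0,1)$, monotone or of the nonmonotone type [17] used in [8], therefore accepts every $c_k\le\min\{c,2(1-\sigma)\}$. Repeated halving from $c$ gives $c_k\ge\min\{c,1-\sigma\}$, so $\sum_kc_k=\infty$. If $c\le2(1-\sigma)$, the search never backtracks, and (5) is a fixed iteration independent of the WYL run.

(ii) Theorems 3.1 and 3.2 use only (6). With $D=\frac{c^2}{2-c}\lambda\|g_0\|$, they hold in any real Hilbert space for the Yosida regularization of a maximal monotone operator. By the Baillon-Haddad theorem [1], they also hold with $\lambda=1/L$ for any $L$-Lipschitz gradient of a convex function.

(iii) By (13) and induction, every constant steplength $\alpha\le4\lambda/9$ satisfies (4) with $c=1$. Theorem 3.2 then compares the WYL method with the gradient method with the same constant step.

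We now allow inexact proximal points, as in [8]. We make no Lipschitz assumption on the approximate gradients.

**Theorem 3.3**
Let $0<c\le1/2$. Run Algorithm 3.1 with $g_k$ replaced throughout by the vector $\tilde g_k$ of Proposition 2.3, computed at $x_k$ with tolerance $\varepsilon_k>0$. Put $\Delta_k=\sqrt{2\varepsilon_k/\lambda}$ and $E_k=\sum_{j=0}^k\Delta_j$. Suppose that

$$\Delta_0\le\frac{\|\tilde g_0\|}{8},\qquad\Delta_{k+1}\le\frac{\|\tilde g_k\|}{24}\quad(k\ge0).\tag{20}$$

Then $\tilde g_k^Td_k\le-\|\tilde g_k\|^2$ for all $k$. With $w_k=d_k+\tilde g_k$ and the exact sequence (17),

$$\sum_{j=0}^k\|w_j\|\le\frac{c}{2-c}\big(\|\tilde g_0\|-\|\tilde g_k\|\big)+8E_k,\qquad\|x_k-z_k\|\le\frac{c^2}{2-c}\lambda\|\tilde g_0\|+9c\lambda E_k.$$

*Proof*
We first prove by induction that

$$\tilde g_k^Td_k\le-\|\tilde g_k\|^2,\qquad\|d_k\|\le\tfrac54\|\tilde g_k\|,\qquad0<\Delta_k\le\tfrac18\|\tilde g_k\|.\tag{21}$$

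This holds for $k=0$. Assume it for $k$. Define $a,u,v$ by (15) with approximate gradients, and put

$$v^0=a+\frac{g(x_{k+1})-g(x_k)}{\|\tilde g_k\|}.$$

By (6) and (4), $v^0$ satisfies (7). Moreover,

$$\|v-v^0\|\le\frac{\Delta_k+\Delta_{k+1}}{\|\tilde g_k\|}\le\frac16.$$

By Lemma 3.1(i) and $1\le U\le5/4$, every $y$ on the segment from $v^0$ to $v$ satisfies

$$\|y-a\|\le\frac1{2U}+\frac16\le\frac23,\qquad u^Ty\ge\frac12-\frac5{24}>0.\tag{22}$$

In particular $u^Tv>0$, $Uq(v)\le\frac U2\big(\frac1{2U}+\frac16\big)^2\le\frac{17}{72}<\frac14$, and $\|v\|\ge1/3$. Together with (20), these give the three parts of (21) for $k+1$.

Next we bound $\nabla H$ on the segment. There, (22) gives $1/3\le\|y\|\le5/3$ and $0\le q(y)\le2/9$. The cosine of the angle between $y$ and $a$ is at least $\sqrt5/3$, so $\|\nabla q(y)\|=\|y/\|y\|-a\|\le3/4$. The bracket in the definition of $H$ lies in $[0,\frac{25}{12}(K+2)]$, and its gradient has norm at most $\frac54(K+4)$. Since $K\ge3$,

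$$\|\nabla H(y)\|\le1+\tfrac{25}{16}(K+2)+\tfrac5{18}(K+4)\le4K.$$

Define $\Psi_k$ with approximate gradients. Inequality (16) is algebraic and remains valid. Applying Lemma 3.1(ii) at $v^0$, we get

$$\|\tilde g_{k+1}\|+K\|w_{k+1}\|+2\Psi_{k+1}\le\|\tilde g_k\|+2\Psi_k+4K(\Delta_k+\Delta_{k+1}).$$

Summation gives the first bound. As in (19), $\|x_{k+1}-T_{t_k}x_k\|\le c\lambda(\|w_k\|+\Delta_k)$. The second bound now follows as in Theorem 3.2. $\square$

The tolerance rule of [8] is $\varepsilon_{k+1}\le\min\{\tau_k,\tau_k\|\tilde g_k\|^2\}$. It implies the second condition in (20) when $\tau_k\le\lambda/1152$, and it keeps $E_k$ bounded when $\sum_k\sqrt{\tau_k}<\infty$.

## 4. Sharpness Results

In this section gradients are exact, $c_k=c$, and $\{z_k\}$ is given by (5). For a given rule for $\beta_k$, define

$$S(c)=\sup\frac{\sum_{j\le k}\|w_j\|}{\|g_0\|},\qquad P(c)=\sup\frac{\|x_k-z_k\|}{\lambda\|g_0\|}.$$

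The suprema run over all dimensions, all finite convex functions with a minimizer, all $x_0$ with $g_0\ne0$, and all $k$ for which $x_k$ is defined.

**Theorem 4.1**

(i) For the WYL rule and $0<c\le1$,
$$S(c)=\frac c{2-c},\qquad\frac1e\cdot\frac{c^2}{2-c}\le P(c)\le\frac{c^2}{2-c}.$$

(ii) Let $0<c\le1$ and $0<\nu<1$. If $1-\cos\theta_k$ in (3) is replaced by $(1-\cos\theta_k)^\nu$, then $P(c)=\infty$.

(iii) For the WYL rule and every $c>1$, we have $P(c)=\infty$, already for quadratics in one variable. On such a quadratic it can also happen that $d_k=0$ while $g_k\ne0$.

*Proof*
Replacing $f$ by $\lambda f$, we may assume $\lambda=1$. The upper bounds in (i) are Theorems 3.1 and 3.2. For the lower bounds in (i) and for (ii), we prescribe a sequence of gradients and then construct a function that produces it. The WYL rule is the case $\nu=1$.

Fix $\nu\in(0,1]$, $\gamma\in(0,c)$, $\mu\in(0,1)$ and an integer $M\ge1$. Work in $R^{n+1}$ with coordinates $0,\dots,n$, and let $N=Mn$. Let $g_0$ have coordinate $0$ equal to $\mu$ and all other coordinates equal to $\sqrt{(1-\mu^2)/n}$. For $0\le k<N$, obtain $g_{k+1}$ from $g_k$ by multiplying coordinate $i_k=1+(k\bmod n)$ by $1-\gamma$. Then $\mu\le\|g_k\|\le\|g_0\|=1$ and

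$$\|g_N\|=\omega:=\sqrt{\mu^2+(1-\mu^2)(1-\gamma)^{2M}}.$$

Starting from $x_0=0$ and $\beta_0=0$, define $\beta_k$, $d_k$, $\alpha_k$ and $x_{k+1}$ for $k\le N$ by the formulas of the method. All coordinates of $g_k$ are positive and $\beta_k\ge0$. Hence $-d_k\ge g_k$ coordinatewise.

Let $n\to\infty$ with the other parameters fixed. All estimates below are uniform in $k$. Put

$$r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad b_k=1-\cos\theta_k,\qquad\pi_k=\frac{(g_k^{(i_k)})^2}{\|g_k\|^2}.$$

The numbers $n\pi_k$ lie between two positive constants. By construction,

$$r_k^2=1-\gamma(2-\gamma)\pi_k,\qquad(1-r_k)^2+2r_kb_k=\gamma^2\pi_k.$$

It follows that

$$b_k\sim\frac{\gamma^2\pi_k}{2}\sim\frac{\gamma}{2-\gamma}(1-r_k),\qquad\beta_{k+1}=r_k^2b_k^\nu\sim b_k^\nu\to0.\tag{23}$$

Thus $\|d_k\|\le2$ for large $n$, and $d_{k-1}=-g_{k-1}+o(1)=-g_k+o(1)$ in norm. This gives $d_k=-(1+\beta_k)g_k+o(\beta_k)$. Consequently, for $1\le k\le N$,

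$$\|w_k\|\sim\beta_k\|g_k\|,\qquad\alpha_k=c\big(1-2\beta_k+o(\beta_k)\big),\qquad\alpha_kd_k=-c(1-\beta_k)g_k+o(\beta_k).\tag{24}$$

We now construct $f$. For large $n$ we have $\alpha_k>\gamma$. For every coordinate $i$ and every $k<N$,

$$x_k^{(i)}-x_{k+1}^{(i)}>\gamma g_k^{(i)}\ge g_k^{(i)}-g_{k+1}^{(i)}\ge0.$$

So there is a continuous piecewise linear function $h_i:R\to R$, with finitely many pieces and slopes in $[0,1)$, such that $h_i(x_k^{(i)})=g_k^{(i)}$ for $0\le k\le N$. Choose $h_0=\mu$ on a bounded interval containing $[-cN,0]$ and all the points $x_k^{(0)}$. Give each $h_i$ slope $1/2$ on its two unbounded pieces, so that it has a zero.

The map $s\mapsto s-h_i(s)$ is an increasing homeomorphism of $R$. Hence $\varphi_i'(s-h_i(s))=h_i(s)$ defines a finite convex function $\varphi_i$ up to a constant. For $f(x)=\sum_i\varphi_i(x^{(i)})$, the optimality condition in (2) gives $g(x)=(h_i(x^{(i)}))_{i=0}^n$. This function has a minimizer, and the method applied to it produces the prescribed run.

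In coordinate $0$ we have $z_k^{(0)}=-kc\mu$ for $k\le N+1$. By (24),

$$\|x_{N+1}-z_{N+1}\|\ge x_{N+1}^{(0)}-z_{N+1}^{(0)}\sim c\mu\sum_{k=1}^N\beta_k.\tag{25}$$

If $\nu<1$, the sum has order $n^{1-\nu}$ by (23). This proves (ii).

If $\nu=1$, use (23) and (24) together with $1-r_k\sim\ln(1/r_k)$ and $(1-r_k)\|g_{k+1}\|\sim\|g_k\|-\|g_{k+1}\|$. We obtain

$$\sum_{k=1}^N\|w_k\|\to\frac\gamma{2-\gamma}(1-\omega),\qquad\sum_{k=1}^N\beta_k\to\frac{\gamma}{2-\gamma}\ln\frac1\omega.$$

Now let $M\to\infty$ and $\gamma\to c$. With (25), this gives

$$S(c)\ge\frac c{2-c}(1-\mu),\qquad P(c)\ge\frac{c^2}{2-c}\,\mu\ln\frac1\mu.$$

Letting $\mu\to0$ in the first inequality and taking $\mu=1/e$ in the second proves (i).

For (iii), let $1<\gamma<\min\{c,2\}$, $f(x)=\frac{\gamma}{2(c-\gamma)}x^2$ and $x_0=1$. Then $g(x)=\gamma x/c$. Write $d_k=-\delta_kg_k$, so that

$$x_{k+1}=\Big(1-\frac\gamma{\delta_k}\Big)x_k.$$

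If $0<\delta_k\le1$, the gradient changes sign, so $\beta_{k+1}^{WYL}=2(1-\gamma/\delta_k)^2$ and $\delta_{k+1}=1+2\delta_k-2\gamma$. Since $\delta_0=1$,

$$\delta_k=1-(2^{k+1}-2)(\gamma-1)$$

as long as the preceding values are positive.

Choose $N\ge1$ with $\gamma_N:=1+1/(2^{N+1}-2)<c$. For $\gamma=\gamma_N$ we have $\delta_0,\dots,\delta_{N-1}\in(0,1]$ and $\delta_N=0$. Hence $d_N=0$ and $g_N\ne0$. As $\gamma\uparrow\gamma_N$, the point $x_N$ tends to a nonzero limit and $\delta_N\downarrow0$, so $|x_{N+1}|\to\infty$. Meanwhile $|z_{N+1}|=(\gamma-1)^{N+1}\le1$ and $|g_0|\le1$. Thus $P(c)=\infty$. $\square$

## 5. Conclusions

Under the cap (4) with $c\le1$ and exact proximal points, the WYL method is a relaxed proximal point method whose perturbations add up to at most the length of one proximal step from $x_0$. This holds for every convex function and every line search that respects the cap. The range $c\le1$, the dimension-free constant $c/(2-c)$ and the exponent of $1-\cos\theta_k$ are all sharp. The optimal constant in the distance bound is determined here only within a factor $e$.

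The results do not cover steps beyond the cap, which exact or Wolfe line searches, or the secant estimate of $L$ suggested in [8], may produce. With exact proximal points, such steps are necessary if the WYL method is to move further than that one step from the proximal point path.

## REFERENCES

1. H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
2. Y.H. Dai, *Convergence of conjugate gradient methods with constant stepsizes*, Optimization Methods and Software, vol. 26, pp. 895-909, 2011.
3. S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.
4. J. Eckstein and D.P. Bertsekas, *On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Mathematical Programming, vol. 55, pp. 293-318, 1992.
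5. M. Fukushima and L. Qi, *A globally and superlinearly convergent algorithm for nonsmooth convex minimization*, SIAM Journal on Optimization, vol. 6, pp. 1106-1120, 1996.
6. J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM Journal on Optimization, vol. 2, pp. 21-42, 1992.
7. B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.
8. Y. Hu, L. Liu and Y. Wang, *Wei-Yao-Liu conjugate gradient algorithm for nonsmooth convex optimization problems*, Statistics, Optimization & Information Computing, vol. 8, 2020.
9. Jauny and G. Kumar, *A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems*, arXiv:2608.11689.
10. P.D. Khanh, B. Mordukhovich and D.B. Tran, *Convergence of first-order algorithms with momentum from the perspective of an inexact gradient descent method*, arXiv:2505.03050.
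11. N.B. Kovachki and A.M. Stuart, *Continuous time analysis of momentum methods*, arXiv:1906.04285.
12. Q. Li, *Conjugate gradient type methods for the nondifferentiable convex minimization*, Optimization Letters, vol. 7, pp. 533-545, 2013.
13. S. Lu, Z. Wei and L. Mo, *Some global convergence properties of the Wei-Yao-Liu conjugate gradient method with inexact line search*, Applied Mathematics and Computation, vol. 217, pp. 7132-7137, 2011.
14. R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, vol. 14, pp. 877-898, 1976.
15. Z. Wei, S. Yao and L. Liu, *The convergence properties of some new conjugate gradient methods*, Applied Mathematics and Computation, vol. 183, pp. 1341-1350, 2006.
16. G. Yuan, Z. Wei and G. Li, *A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs*, Journal of Computational and Applied Mathematics, vol. 255, pp. 86-96, 2014.
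17. H. Zhang and W.W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM Journal on Optimization, vol. 14, pp. 1043-1056, 2004.
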